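# Repeated Symmetry Reduction in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Reducing a Markov Decision Process (MDP) by a group of symmetries can create new symmetries, so the reduction can be repeated. We study how far this goes. The outcome is independent of the choices made, for every MDP, exactly when the orders of the permitted groups are powers of one prime. With two primes, it is NP-hard to tell an $n$-state MDP that can be reduced to five states from one that can never lose $n^\varepsilon$ states, and using the whole symmetry group can be nearly the worst choice. If reductions may also be undone, there is a canonical smallest outcome, and it can be computed in polynomial time.

## 1 Introduction

Model minimization replaces an MDP by a smaller one whose solution can be lifted back [5]. Ravindran and Barto [18] show that every group $\mathcal G$ of automorphisms of an MDP $\mathcal M$ gives such a model, the $\mathcal G$-reduced image. They observe that the full symmetry group often yields a minimal image. But a reduced image is itself an MDP, with symmetries of its own. What can be reached by reducing again, and does the choice of groups matter?

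Two small examples show that the question has content. Take a gridworld of width 8 whose top row is the goal. Folding it about its vertical axis gives a gridworld of width 4. This has a reflection that comes from no automorphism of the original, and two more folds leave a single column. So reduction can create symmetry.

Now take a ring of three states, with actions *left* and *right* and zero rewards. The rotations reduce it to one state. A reflection reduces it to two states, and that image has no symmetry at all. So reduction can also leave redundancy that no later reduction removes.

We give three answers.

1. If all the groups used are $p$-groups for one prime $p$, the final result is unique and can be found in quasi-polynomial time (Theorem 1). The analogue for graphs is known [16].
2. As soon as two primes are permitted, uniqueness fails. It is then NP-hard to distinguish reduction to five states from almost no reduction (Theorems 2 and 3). This is our main result.
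3. If a reduction may also be reversed, every MDP leads to a unique smallest MDP, its *core*, computable in polynomial time (Theorem 4).

It follows that deciding whether two MDPs can be reduced *to* a common MDP is NP-complete, while deciding whether they can be reduced *from* a common MDP takes polynomial time.

Section 2 fixes notation and Section 3 reviews earlier work. Section 4 treats repeated reduction and Section 5 its reversal. We then work out an example, consider special forms of MDPs, and discuss what remains open.

## 2 Basics and Notation

### 2.1 MDPs and homomorphisms

An MDP is a tuple $\mathcal M=\langle S,A,\Psi,P,R\rangle$ of states, actions, admissible state-action pairs, transition probabilities and expected rewards. All our MDPs are finite, are given explicitly with rational entries, and have an admissible action in every state. We write $|\mathcal M|$ for the number of states.

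A *homomorphism* from $\mathcal M$ to $\mathcal M'$ is a map $h(s,a)=(f(s),g_s(a))$, with $f:S\to S'$ and each $g_s:A_s\to A'_{f(s)}$ surjective, such that
$$R'(h(s,a))=R(s,a),\qquad P'(h(s,a),t')=\sum_{t\in f^{-1}(t')}P(s,a,t).$$
Its fibres determine the image up to isomorphism. If the fibres of one homomorphism refine those of another, the second factors through the first by a homomorphism. An MDP is *minimal* if every homomorphism from it is an isomorphism. Minimality can be tested in polynomial time by partition refinement [5, 18].

For $\mathcal G\le\operatorname{Aut}\mathcal M$, the *reduced image* $\mathcal M/\mathcal G$ has the orbits on $S$ as states and the orbits on $\Psi$ as admissible pairs. The orbit map is a homomorphism [18]. We identify isomorphic MDPs.

### 2.2 Steps

**Definition:** A *step* replaces $\mathcal M$ by $\mathcal M/\mathcal G$ for a nontrivial $\mathcal G\le\operatorname{Aut}\mathcal M$. An MDP is *reachable* from $\mathcal M$ if it results from zero or more steps.

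Each step lowers $|\Psi|$, so every sequence has fewer than $|\Psi|$ steps.

**Definition:** A *class* $\mathfrak C$ is a family of finite groups closed under isomorphism and taking subgroups. Its *primes* are those dividing the order of some member. A *$\mathfrak C$-step* uses a group in $\mathfrak C$. A *$\mathfrak C$-terminal image* of $\mathcal M$ is an MDP that is reachable by $\mathfrak C$-steps and admits no further one.

By Cauchy's theorem, $\mathfrak C$ contains the group of order $p$ for each of its primes $p$.

**Lemma 1:** (i) Conjugate subgroups of $\operatorname{Aut}\mathcal M$ have isomorphic reduced images. (ii) Let $\mathcal G_0\triangleleft\mathcal G_1\triangleleft\dots\triangleleft\mathcal G_k\le\operatorname{Aut}\mathcal M$ have prime indices. Then $\mathcal M/\mathcal G_k$ is reachable from $\mathcal M/\mathcal G_0$ using groups whose orders are among these indices.

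**Proof:** (i) An automorphism $\gamma$ carries the orbits of $\mathcal G$ to those of $\gamma\mathcal G\gamma^{-1}$. (ii) The group $\mathcal G_{i+1}/\mathcal G_i$ acts on $\mathcal M/\mathcal G_i$ by automorphisms, with reduced image $\mathcal M/\mathcal G_{i+1}$. The action is faithful or trivial, so it gives one step or none. □

### 2.3 Labelled MDPs

Call an MDP *labelled* if it is deterministic and two pairs have the same reward exactly when they use the same action. Write $s\cdot a$ for the next state. The automorphisms are then the permutations of $S$ that preserve admissibility and commute with every action. Reduced images are again labelled, with $[s]\cdot a=[s\cdot a]$. A homomorphism preserves the set of rewards at each state, so a labelled MDP whose states have pairwise different action sets is minimal.

## 3 Related Work

Ravindran and Barto [18] introduce reduced images and note that not every homomorphism comes from a group. Narayanamurthy and Ravindran [15] show that finding the symmetry group of an MDP is as hard as graph isomorphism. Both works consider a single reduction.

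The closest work on repeated reduction is by Peyerimhoff et al. [16]. By counting homomorphisms modulo $p$, they prove that repeatedly taking quotients of a graph by automorphisms of a fixed prime order $p$ gives a unique result. They compute it in quasi-polynomial time. Faben and Jerrum [6] had proved uniqueness for a related process that retains fixed points. Theorem 1 is the MDP counterpart of the result in [16], with a proof from Sylow's theorem. Our contribution is to show that one prime is the exact limit of that result, and to measure what happens beyond it.

For a single quotient of a graph, Lubiw [13] proves that deciding the existence of a fixed-point-free involution is NP-complete; see also [7]. We borrow her idea of encoding an assignment in an automorphism, with linear gadgets in the manner of Cai, Fürer and Immerman [4]. The new difficulty is to control every later image, whose symmetries need not come from the original.

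Section 5 draws on several known ideas. Our balance condition is a version, for MDPs, of the intertwining of Rogers and Pitman [19] and of exact lumpability [3]. The linear program is modelled on fractional isomorphism [17]. The common larger MDP is an analogue of Leighton's common finite cover [11], and Birkhoff's theorem has been used to couple Markov chains before (e.g., ref. [8]). Joosten and Küfer [9] also change an MDP before reducing it, under a different notion of equivalence.

## 4 Repeated reduction and primes

### 4.1 One prime

**Theorem 1:** Let $p$ be the only prime of $\mathfrak C$. Every MDP has a unique $\mathfrak C$-terminal image. It is the smallest MDP reachable by $\mathfrak C$-steps, and it can be computed in quasi-polynomial time.

**Proof:** We use induction on $|\Psi|$. If $p$ does not divide $|\operatorname{Aut}\mathcal M|$, there is no $\mathfrak C$-step. Otherwise fix a Sylow $p$-subgroup $\mathcal Q$, and consider a sequence that starts with a group $\mathcal G$. By Sylow's theorem and Lemma 1(i), we may assume $\mathcal G\le\mathcal Q$.

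In a $p$-group, every subgroup is joined to the whole group by a chain of normal inclusions of index $p$. So $\mathcal M/\mathcal Q$ is reachable from $\mathcal M/\mathcal G$ by $\mathfrak C$-steps. By induction each of them has one terminal image, and the two must agree. The result is therefore independent of $\mathcal G$. It is smallest because every sequence can be continued to it.

To compute it, repeatedly reduce by a Sylow $p$-subgroup. The group $\operatorname{Aut}\mathcal M$ is the automorphism group of a coloured digraph on $S\cup\Psi$. Generators for it can be found with polynomially many isomorphism tests [14], each taking quasi-polynomial time [1]. A Sylow subgroup of a permutation group can be found from generators in polynomial time [10]. □

### 4.2 Two primes

Let $p$ and $r$ be distinct primes, named so that $p$ is odd. We first describe a structure that no step can remove.

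For $m\ge1$, let
$$K=\mathbb Z_{r^m}[\zeta]/(1+\zeta+\dots+\zeta^{p-1}),\qquad q=|K|=r^{m(p-1)}.$$
In this ring $\zeta^p=1$. Also $\zeta-1$ is a unit, because $K/(\zeta-1)=\mathbb Z/(r^m,p)=0$.

Let the letters $a$ and $b$ act on $K$ by the permutations $i\mapsto i+1$ and $i\mapsto\zeta i$. The group they generate contains translation by every power of $\zeta$. Hence any element of $K$ can be taken to any other by a word in $a$ and $b$.

**Definition:** A *fold* in a labelled MDP is a nonempty set $T$ of states, closed under actions $a$ and $b$, with a map $\iota:T\to K$ such that
$$\iota(s\cdot a)=\iota(s)+1,\qquad \iota(s\cdot b)=\zeta\,\iota(s),\qquad s\cdot b=s\ \text{ whenever }\iota(s)=0.$$

**Lemma 2:** If a labelled MDP has a fold, every MDP reachable from it has at least $q$ states.

**Proof:** The map $\iota$ is onto, so $|T|\ge q$. It remains to show that a step preserves the existence of a fold.

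Suppose an automorphism takes $s\in T$ to $s'\in T$. Choose a word $\omega$ taking $\iota(s)$ to $0$. Then $b$ fixes $s\cdot\omega$, and so it fixes $s'\cdot\omega$. This gives $(\zeta-1)\,\iota(s'\cdot\omega)=0$, so $\iota(s'\cdot\omega)=0$. Since $\omega$ permutes $K$, we get $\iota(s')=\iota(s)$. Thus $\iota$ is well defined on the image of $T$ in any reduced image, and makes that image a fold. □

We reduce from hypergraph two-colouring, which is NP-complete [12]. An instance is a set $E$ of ordered triples of vertices. It is *colourable* if the vertices can be coloured $\pm1$ with no triple of $E$ monochromatic. After adding isolated vertices, we may take the vertex set to be $\mathbb Z_N$, with $N$ a power of $p$.

Let $V$ be the vector space over $\mathbb Z_p$ with coordinates $w_{k,y}$, for $k\in\{1,2,3\}$ and $y\in\mathbb Z_N$. For $x\in\mathbb Z_N^3$ put
$$\pi_xw=(w_{1,x_1},w_{2,x_2},w_{3,x_3}).$$

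**Definition:** A nonzero $t\in\mathbb Z_p^3$ is *forbidden at $x$* if one of the following holds:

1. $t_1^2,t_2^2,t_3^2$ are not all equal;
2. $x_1=x_2=x_3$, and $t_1,t_2,t_3$ are not all equal;
3. $x\in E$, and $t_1=t_2=t_3$.

A nonzero $w\in V$ is *safe* if there is no $x$ at which $\pi_xw$ is forbidden.

Nonzero multiples of forbidden vectors are forbidden, and $(1,0,0)$ is forbidden everywhere.

**Lemma 3:** A safe vector exists if and only if $E$ is colourable. A safe vector has no zero coordinate.

**Proof:** A proper colouring $\chi$ gives the safe vector $w_{k,y}=\chi(y)$. Here we use that $1\ne-1$ in $\mathbb Z_p$.

Conversely, let $w$ be safe. By rule 1, applied to all $x$, all coordinates of $w$ have the same square. This square is nonzero since $w\neq0$. After scaling, every coordinate is $\pm1$. By rule 2, $w_{k,y}$ does not depend on $k$. By rule 3, the resulting colouring is proper. □

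**The MDP $\mathcal M_E$.** Let $J=\mathbb Z_N^3\times\mathbb Z_{p^3}$. For $j=(x,\ell)\in J$, choose a vector $t_j$ forbidden at $x$, in such a way that every vector forbidden at $x$ occurs for some $\ell$. Take $q\ge|J|$ and choose distinct marks $\kappa_j\in K$.

The labelled MDP $\mathcal M_E$ has two kinds of states.

- *Register* $(k,y)$ consists of the states $(k,y,u)$ with $u\in\mathbb Z_p$. Each has the single action $z_k$, which leads to $(k,y,u+1)$.
- *Gadget* $j=(x,\ell)$ consists of the states $(j,i,v)$ with $i\in K$ and $v\in\mathbb Z_p^3$. Each has the seven actions below, where $[\,\cdot\,]$ is 1 if the condition holds and 0 otherwise.

| Action | Next state |
|---|---|
| $a$ | $(j,\ i+1,\ v)$ |
| $b$ | $(j,\ \zeta i,\ v+t_j)$ |
| $c_k$ for $k=1,2,3$ | $(k,\ x_k,\ v_k)$ |
| $d$ | $(1,\ x_1,\ v_1+[i=0])$ |
| $e$ | $(1,\ x_1,\ v_1+[i=\kappa_j])$ |

Merging the states that have the same action set gives a homomorphism onto a four-state MDP $\mathcal M_4$. This MDP is minimal and does not depend on $E$.

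Each $w\in V$ acts as an automorphism of $\mathcal M_E$ by
$$(k,y,u)\mapsto(k,y,u+w_{k,y}),\qquad (j,i,v)\mapsto(j,i,v+\pi_xw).$$
The purpose of $d$ and $e$ is to block all other symmetries until the registers have been collapsed.

**Lemma 4:** $\operatorname{Aut}\mathcal M_E=V$.

**Proof:** Let $\gamma$ be an automorphism, with $\gamma(j,i,v)=(j',i',v')$. The actions $c_1$ and $d$ lead to different states exactly when the $K$-coordinate is $0$, so $\gamma$ preserves that condition. A word taking $i$ to $0$ therefore takes $i'$ to $0$. Hence $i'=i$.

Now apply a word taking $i$ to $\kappa_j$. At the resulting state, $c_1$ and $e$ lead to different states. The same holds at its image, which lies in gadget $j'$ and has $K$-coordinate $\kappa_j$. So $\kappa_{j'}=\kappa_j$, and $j'=j$.

Every state of register $(k,y)$ is a $c_k$-successor of a state in a gadget with $x_k=y$. So $\gamma$ preserves each register. It commutes with $z_k$, so it adds a constant $w_{k,y}$ there. Finally, commuting with $c_1,c_2,c_3$ gives $v'=v+\pi_xw$. □

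**Lemma 5:** If $\mathcal W\le V$ contains a nonzero vector that is not safe, then $\mathcal M_E/\mathcal W$ has a fold.

**Proof:** For such a vector $w$, we have $\pi_xw=t_j$ for some $j=(x,\ell)$. Let $T$ be the image of gadget $j$, and let $\iota$ be the $K$-coordinate. The states $(j,0,v)$ and $(j,0,v)\cdot b=(j,0,v+t_j)$ lie in one orbit, as required. □

**Lemma 6:** If $w$ is safe, then $\mathcal M_E/\langle w\rangle$ has a solvable group of automorphisms whose reduced image is $\mathcal M_4$ and whose order has no prime factors other than $p$ and $r$.

**Proof:** No coordinate of $w$ is zero, so each register collapses to one state $(k,y)$.

For $j=(x,\ell)$, the vector $\pi_xw$ is nonzero and not forbidden, so it is linearly independent of $t_j$. Identify $\mathbb Z_p^3/\langle\pi_xw\rangle$ linearly with $\mathbb Z_p^2$ so that $t_j$ becomes $(1,0)$. The gadget states of the image are then $(j,i,u,u')$, with
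$$(j,i,u,u')\cdot a=(j,i+1,u,u'),\qquad (j,i,u,u')\cdot b=(j,\zeta i,u+1,u').$$
The action $c_k$ leads to $(k,x_k)$, and both $d$ and $e$ lead to $(1,x_1)$. Neither $t_j$ nor $\kappa_j$ appears in this description.

Two abelian groups now act by automorphisms. The first is the $r$-group of maps
$$(j,i,u,u')\mapsto(j,\ i+\lambda\zeta^{u},\ u,u'),\qquad\lambda\in K,$$
which fix the registers. The second is the $p$-group of translations of $(x,\ell,u,u')$, where adding $\delta$ to $x$ sends $(k,y)$ to $(k,y+\delta_k)$.

The second group normalizes the first, so their product is a solvable group of the stated order. It is transitive on the gadget states and, for each $k$, on the states $(k,y)$. Its reduced image is $\mathcal M_4$. □

**Theorem 2:** Let $\mathfrak C$ have at least two primes, and let $0<\varepsilon<1$. Given a labelled $n$-state MDP $\mathcal M$ with minimal image $\mathcal M_4$, it is NP-hard to distinguish the following cases.

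- *Yes:* $\mathcal M_4$ is reachable in two steps, and is also reachable by $\mathfrak C$-steps.
- *No:* every reachable MDP has at least $n^{1-\varepsilon}$ states, whatever groups are used.

In both cases, the instances can be chosen so that every MDP reachable from $\mathcal M/\operatorname{Aut}\mathcal M$ has at least $n^{1-\varepsilon}$ states.

**Proof:** Take $p$ and $r$ among the primes of $\mathfrak C$. Choose the least $m$ with $q\ge(2p^6N^3)^{1/\varepsilon}$. Then $\mathcal M_E$ can be built in polynomial time, and
$$n=p^6N^3q+3pN\le q^{1+\varepsilon},\qquad\text{so}\qquad q\ge n^{1-\varepsilon}.$$

If $E$ is colourable, Lemmas 3 and 6 give two steps to $\mathcal M_4$. Lemma 1 refines them into steps of order $p$ or $r$.

If $E$ is not colourable, no vector is safe. By Lemmas 4 and 5, every first step creates a fold, and Lemma 2 gives the bound.

In either case $V$ contains nonzero vectors that are not safe, so $\mathcal M_E/V$ has a fold. □

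One more step widens the gap to nearly the whole state space.

**Theorem 3:** Let $\mathfrak C$ and $\varepsilon$ be as above. There is a minimal five-state MDP $\mathcal M_5$ such that, given a labelled $n$-state MDP with minimal image $\mathcal M_5$, it is NP-hard to distinguish the following cases.

- *Yes:* $\mathcal M_5$ is reachable in three steps, and is also reachable by $\mathfrak C$-steps.
- *No:* every reachable MDP has more than $n-n^\varepsilon$ states.

In both cases, the instances can be chosen so that any sequence starting with the full symmetry group leaves more than $n-n^\varepsilon$ states.

**Proof:** Let $L$ be the least power of $p$ with $L\ge|\mathcal M_E|^{1/\varepsilon}$. For $\mathcal D$ reachable from $\mathcal M_E$, define $\mathcal T(\mathcal D)$ as follows. Take a directed cycle of $L$ new states under a new action *next*. Place $\mathcal D$ at position $0$ and a copy of $\mathcal M_4$ at every other position. Give each state of these $L$ MDPs a new action *home*, leading to the cycle state at its position. Our instance is $\mathcal T(\mathcal M_E)$.

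Every $\mathcal G\le\operatorname{Aut}\mathcal D$ acts on $\mathcal T(\mathcal D)$, with reduced image $\mathcal T(\mathcal D/\mathcal G)$. The rotations $\mathbb Z_L$ reduce $\mathcal T(\mathcal M_4)$ to a five-state MDP $\mathcal M_5$, which is minimal by Section 2.3. Together with Lemma 1, this proves the Yes case.

Any automorphism of $\mathcal T(\mathcal D)$ rotates the cycle. Because it commutes with *home*, it carries the MDP at each position isomorphically onto the MDP at the image position. If $|\mathcal D|>4$, the rotation must be trivial. Since $\mathcal M_4$ has no nontrivial automorphism, we then have $\operatorname{Aut}\mathcal T(\mathcal D)=\operatorname{Aut}\mathcal D$.

Suppose that $E$ is not colourable, or that the first step uses the full group. By induction and the proof of Theorem 2, every MDP reached is some $\mathcal T(\mathcal D)$ with $|\mathcal D|\ge q>4$. The number of states lost is less than $|\mathcal M_E|\le L^\varepsilon\le n^\varepsilon$. □

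**Corollary:**

1. Every MDP has a unique $\mathfrak C$-terminal image if and only if $\mathfrak C$ has at most one prime.
2. Deciding whether a minimal image is reachable is NP-complete. So is deciding whether it is reachable within $k$ steps, for each fixed $k\ge2$. For $k=1$, quasi-polynomial time suffices.
3. Deciding whether some MDP is reachable from both of two given MDPs is NP-complete.

**Proof:** (1) With no primes there are no steps, and with one we use Theorem 1. With two, take a colourable $E$. Both $\mathcal M_4$ and $\mathcal M_E/V$ are reachable by $\mathfrak C$-steps, and they lead to different terminal images.

(2) Hardness follows from Theorem 2. A certificate lists generators for fewer than $|\Psi|$ permutation groups, each needing at most $\log_2(|\Psi|!)$ generators. For $k=1$, note that $\mathcal M/\operatorname{Aut}\mathcal M$ is a homomorphic image of every $\mathcal M/\mathcal G$. So it is enough to test that one image for minimality.

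(3) A certificate consists of two sequences and an isomorphism. For hardness, use the pair $\mathcal M_E,\mathcal M_4$. □

## 5 Reversed steps and the core

The hardness above comes from steps that cannot be taken back. Call two MDPs *connected* if one leads to the other by a finite sequence of steps and reversed steps. We now classify MDPs up to connection.

View $P$ as a $\Psi\times S$ matrix and $R$ as a column vector. Let $O$ be the $\Psi\times S$ zero-one matrix that sends a pair $(s,a)$ to its *origin* $s$. A homomorphism has zero-one matrices $H$ on pairs and $F$ on states, which satisfy
$$OF=HO',\qquad PF=HP',\qquad R=HR'.\tag{1}$$

**Definition:** A homomorphism is *balanced* if there are rational stochastic matrices $H^+$ of size $\Psi'\times\Psi$ and $F^+$ of size $S'\times S$ such that each row is positive exactly on the corresponding fibre, and
$$H^+O=O'F^+,\qquad H^+P=P'F^+.\tag{2}$$

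**Lemma 7:** (i) The map $\mathcal M\to\mathcal M/\mathcal G$ is balanced. (ii) A composite of balanced homomorphisms is balanced. (iii) If a composite of homomorphisms $\mathcal N\to\mathcal M\to\mathcal M'$ is balanced, so is $\mathcal M\to\mathcal M'$.

**Proof:** (i) Use uniform distributions on orbits. The row of $H^+P$ at an orbit $\beta$ is $\mathcal G$-invariant and gives each state orbit $c$ the mass $P'(\beta,c)$. It therefore equals the row of $P'F^+$. The same argument applies to $O$.

(ii) Multiply the matrices.

(iii) Multiply the matrices $H^+,F^+$ of the composite on the right by the matrices $H,F$ of $\mathcal N\to\mathcal M$, and use (1). □

**Lemma 8:** Among the balanced homomorphisms from $\mathcal M$, one has coarsest fibres. It can be computed in polynomial time.

**Proof:** Call a pair of rational stochastic matrices, $Y$ on $\Psi$ and $X$ on $S$, *compatible* if
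$$YO=OX,\qquad YP=PX,\qquad YR=R.$$
Regard the pair as one Markov chain on $\Psi\cup S$. Call it *recurrent* if every positive entry lies on a cycle of positive entries. We claim that the fibre partitions of balanced homomorphisms are exactly the partitions into communicating classes of recurrent compatible pairs.

Given a balanced homomorphism, (1) and (2) show that $(HH^+,FF^+)$ is such a pair.

Conversely, take a recurrent compatible pair. The Cesàro limit of its powers satisfies the same three equations. It has the form $(HH^+,FF^+)$, where $H,F$ record the communicating classes and $H^+,F^+$ list their stationary distributions. These distributions are positive on their classes and rational, and $H^+H=I$, $F^+F=I$. Put
$$O'=H^+OF,\qquad P'=H^+PF,\qquad R'=H^+R.$$
Multiplying $HH^+O=OFF^+$ on the right by $F$ gives $HO'=OF$. Multiplying it on the left by $H^+$ gives $H^+O=O'F^+$. The same holds for $P$, and $HR'=R$. The equation $HO'=OF$ says that each class of pairs lies over a single class of states. The equation $H^+O=O'F^+$ says that it contains a pair at every state of that class, so the maps $g_s$ are onto. This gives a balanced homomorphism and proves the claim.

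Now average one recurrent compatible pair for each of the finitely many fibre partitions. The average is recurrent and compatible, and its classes are coarser than all of them.

To compute this partition, keep a set of permitted entries, initially all of them. Find a compatible pair of largest support within this set, by maximizing each entry with a linear program and averaging the solutions. The identity is always feasible. If the pair is recurrent, stop. Otherwise prohibit those of its positive entries that lie on no cycle, and repeat.

By induction, no positive entry of any recurrent compatible pair is ever prohibited. So the final support contains all their supports, and its classes form the coarsest partition. Every round but the last prohibits an entry, so there are polynomially many rounds. □

**Definition:** The *core* of $\mathcal M$ is its image under the coarsest balanced homomorphism.

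**Lemma 9:** If $\mathcal M_1\to\mathcal M'$ and $\mathcal M_2\to\mathcal M'$ are balanced, then $\mathcal M_1$ and $\mathcal M_2$ are reduced images of one finite MDP.

**Proof:** Let $m$ be a common denominator of all the weights. We first work with $\mathcal M_1$.

Say that a word $x\in S^m$ has *type* $c\in S'$ if each $s$ occurs in it $mF^+(c,s)$ times. Define words $y\in\Psi^m$ of type $\beta\in\Psi'$ in the same way from $H^+$. By (2), replacing each letter of $y$ by its origin gives a word whose type is the origin of $\beta$. The group $\operatorname{Sym}(m)$ permutes positions and is transitive on each type.

Fix $y$ of type $\beta$, and $c$ with $P'(\beta,c)>0$. Consider the array
$$P(y_k,s)/P'(\beta,c),\qquad 1\le k\le m,\quad s\in f^{-1}(c).$$
Its rows sum to 1 by (1), and column $s$ sums to the integer $mF^+(c,s)$ by (2). Split column $s$ into that many equal columns. The result is doubly stochastic, so by Birkhoff's theorem [2] it is a rational mixture of permutation matrices.

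This gives a distribution $\nu_{y,c}$ on words of type $c$ whose $k$th letter is distributed as row $k$. Replace $\nu_{y,c}$ by the average of $\gamma^{-1}\nu_{\gamma y,c}$ over $\gamma\in\operatorname{Sym}(m)$. The letter distributions are unchanged, and now $\nu_{\gamma y,c}=\gamma\nu_{y,c}$. Make the same construction for $\mathcal M_2$, marking its objects with a tilde.

Define $\mathcal N$ as follows. Its states are the couples $(x,\tilde x)$ of equal type. Its admissible pairs are the couples $(y,\tilde y)$ of equal type, with origins taken letter by letter. By transitivity, every state has an admissible pair. A pair of type $\beta$ earns $R'(\beta)$. It moves by drawing $c$ from $P'(\beta,\cdot)$ and then drawing the two words independently from $\nu_{y,c}$ and $\tilde\nu_{\tilde y,c}$.

The group $\operatorname{Sym}(m)\times\operatorname{Sym}(m)$ acts on $\mathcal N$ by automorphisms. Reading the first letter of the first word maps $\mathcal N$ onto $\mathcal M_1$ and satisfies (1). A letter determines the type, so the fibres of this map are the orbits of $\operatorname{Sym}(m-1)\times\operatorname{Sym}(m)$. Hence $\mathcal M_1$ is a reduced image of $\mathcal N$. The same holds for $\mathcal M_2$. □

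**Theorem 4:** The following are equivalent, and can be decided in polynomial time.

1. $\mathcal M_1$ and $\mathcal M_2$ are connected.
2. Their cores are isomorphic.
3. They are reduced images of one finite MDP.

The core of $\mathcal M$ is the unique smallest MDP connected to $\mathcal M$. It is computable in polynomial time, and at most one reversed step followed by one step leads to it.

**Proof:** Let $\mathcal N\to\mathcal M$ be balanced. The map $\mathcal N\to\operatorname{core}\mathcal N$ factors through $\mathcal M$, and the factor is balanced by Lemma 7(iii). The composite $\mathcal N\to\operatorname{core}\mathcal M$ is balanced by Lemma 7(ii). So the fibres of the two maps from $\mathcal N$ to the cores refine each other, and
$$\operatorname{core}\mathcal N\cong\operatorname{core}\mathcal M.\tag{3}$$
With Lemma 7(i), this shows that 1 implies 2. Lemma 9 shows that 2 implies 3, and 3 clearly implies 1.

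Apply Lemma 9 to $\mathcal M\to\operatorname{core}\mathcal M$ and the identity of the core. This gives the stated route to the core. The core is a homomorphic image of every MDP connected to $\mathcal M$, so it is the unique smallest one. Lemma 8 computes it.

For the decision procedure, let $\mathcal M'$ be the core of the disjoint union of $\mathcal M_1$ and $\mathcal M_2$. We claim that 2 holds exactly when every state fibre meets both parts.

If the cores are isomorphic, averaging the two sets of weights gives a balanced map from the union onto the common core. Its fibres meet both parts, and so do the coarsest fibres.

Conversely, suppose every state fibre meets both parts. Let $\lambda(c)>0$ be the mass that $F^+(c,\cdot)$ gives to $\mathcal M_1$. If $\beta$ has origin $c_0$, the first equation in (2) shows that $H^+(\beta,\cdot)$ gives $\mathcal M_1$ the mass $\lambda(c_0)$. The second then gives $\lambda(c_0)P'(\beta,c)=P'(\beta,c)\lambda(c)$. So restricting the rows to $\mathcal M_1$ and normalizing them preserves (2). Thus $\mathcal M_1\to\mathcal M'$ is balanced, as is $\mathcal M_2\to\mathcal M'$, and (3) gives 2. □

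The core need not be minimal. Take two states $s,t$, each with a single action of zero reward that leads to $t$. The minimal image has one state. A balanced map onto it would require a stationary distribution that is positive at $s$. So no sequence of steps and reversed steps through finite MDPs removes this redundancy.

## 6 An Example

Here is a small case in which the full symmetry group is the wrong choice. Let $q\ge3$ be odd. The labelled MDP $\mathcal M$ has two copies of the ring $\mathbb Z_{2q}$ and two absorbing goals $g_0,g_1$ with the same action. On each ring:

- action $a$ exchanges $2k$ and $2k+1$;
- action $b$ exchanges $2k-1$ and $2k$;
- action $c$ leads to $g_0$ from $0,\dots,q-1$, and to $g_1$ from the other half.

The permutations of a ring that commute with $a$ and $b$ are $i\mapsto i+2k$ and $i\mapsto2k-1-i$. Since $q$ is odd, only the identity and $i\mapsto-1-i$ respect the division into halves. Hence $\operatorname{Aut}\mathcal M=\{1,\sigma,\tau,\sigma\tau\}$. Here $\sigma$ exchanges the rings, and $\tau$ reflects both rings and exchanges the goals.

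| First group | Reduced image | States when no step remains |
|---|---|---|
| $\operatorname{Aut}\mathcal M$ | one corridor of $q$ states, one goal | $q+1$ |
| $\langle\sigma\rangle$ | one ring, two goals | $q+1$ |
| $\langle\tau\rangle$ | two corridors, one goal | $q+1$ |
| $\langle\sigma\tau\rangle$ | one ring, one goal | as few as $2$ |

Exactly one state of the corridor is fixed by $b$, and every other state of it can be reached from there. So the first image has no symmetry. The next two images each admit only one step, which leads to the first.

In the last image, all $2q$ permutations listed above are automorphisms. They reduce it to the two-state minimal image, which is also the core. From the corridor, the core can be reached only by first undoing a fold.

## 7 Special forms of MDPs

The instances of Theorems 2 and 3 are deterministic and have at most eight actions per state. Their automorphisms never relabel actions. So the hardness already holds for the state homomorphisms of [5].

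It also holds with a single action. Number the actions of a labelled MDP $\mathcal D$. Let $C(\mathcal D)$ be the Markov chain with reward $\rho(s)=\sum_{a\in A_s}2^a$ that follows action $a$ with probability $2^a/\rho(s)$. The binary expansion of $\rho(s)P(s,t)$ lists the actions leading from $s$ to $t$. Hence $\operatorname{Aut}C(\mathcal D)=\operatorname{Aut}\mathcal D$ and $C(\mathcal D)/\mathcal G=C(\mathcal D/\mathcal G)$. The chains $C(\mathcal M_4)$ and $C(\mathcal M_5)$ are minimal, since their states have distinct rewards. Both theorems therefore hold for Markov reward chains.

The gap in Theorem 2 persists when every transition probability is positive. Let $C(\mathcal M_E)$ jump to a uniformly chosen state with probability $\tfrac12$. We claim that every reachable chain is an equal mixture of $C(\mathcal D)$, for some $\mathcal D$ reachable from $\mathcal M_E$, and a jump to some fixed distribution $\mu$.

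Indeed, registers with different $k$ have no common successor, so every column of the matrix of $C(\mathcal D)$ contains a zero. The column minima of the mixture are therefore $\mu/2$. So its automorphisms preserve $\mu$ and are automorphisms of $\mathcal D$. This proves the claim by induction, and with it the No case. In the Yes case, all orbits of the first step have size $p$. So $\mu$ stays uniform, and the group of Lemma 6 still acts and leaves four states.

## 8 Discussion

In a single reduction, a larger group is never worse. In repeated reduction, this remains true for $p$-groups but fails for every class with two primes. Starting with the full group can leave all but $n^\varepsilon$ states where another choice leaves five, and finding that choice is NP-hard. The hardness belongs to symmetry as a method: partition refinement finds the minimal images of the same instances in polynomial time.

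The core separates two reasons why symmetry can fall short of a minimal image. Redundancy between an MDP and its core can be removed by symmetry, although this may require enlarging the model first. Redundancy between the core and the minimal image cannot be removed by symmetries of finite models at all.

Some questions remain. The MDP of Lemma 9 can be very large, and our algorithms never construct it. We have not determined its least possible size. We do not know whether the gap of Theorem 3 can be obtained with two steps in the Yes case. Finally, all our MDPs are given explicitly. Symmetry is most useful for factored models, and the complexity of repeated reduction there is not determined by our results.
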